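# Low-Rank Fine-tuning by SGD Converges at Rate 1/T for Almost Every Smooth Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) and representation fine-tuning (ReFT) both train a product of two thin matrices. Jiang et al. analyzed them as one algorithm, model efficient fine-tuning (MeFT). Assuming that the rank-$r$ factors stay bounded, they bounded the squared gradient norm after $T$ stochastic steps by $\mathcal O(r^{1/4}T^{-1/2})$. Later analyses of general losses weakened this assumption but did not improve the exponent of $T$.

We show that the typical exponent is twice as large. Take any coercive loss with a locally Lipschitz gradient and add a small linear term. For Lebesgue-almost every such term, the best iterate of the unmodified algorithm converges at rate $\mathcal O(\log T/T)$ in expectation. A cyclic step size gives $\mathcal O(1/T)$ at any fixed confidence. Both rates are sharp, with constants that depend on the loss. We need no convexity, no second derivatives and no bound on the iterates, and the noise only needs finite variance. Without the linear term, we prove an $\mathcal O(T^{-1/2})$ bound for every such loss, with no dependence on the rank.

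## 1. Introduction

LoRA [9] and ReFT [20] adapt a large language model by training low-rank corrections to a frozen network. Their analysis is difficult because a loss that is smooth in the weights is not globally smooth in the factors. Jiang et al. [10] restored smoothness by assuming bounded factors and bounded gradients, and obtained the rate $\mathcal O(r^{1/4}T^{-1/2})$ for stochastic gradient descent (SGD). Subsequent work [15, 17, 19] removed these assumptions. The fastest stochastic rate in that line is due to Shou and Lei [17]. It is again of order $T^{-1/2}$, under a bounded-sublevel-set condition, and its constant grows linearly in $r$.

Faster rates for SGD are known near nondegenerate minima, but they do not settle the question for low-rank fine-tuning. The factorized objective is never coercive, and its nonzero critical points are never isolated. It can also have critical points where the factors lose rank, and a run may pass many saddles before it settles.

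**Contributions.** We improve the main theorem of [10] in three steps.

- a) For every coercive loss, we remove the boundedness assumptions and the dependence on the rank (Theorem 2).
- b) For almost every linear perturbation of any loss with a locally Lipschitz gradient, we prove a Łojasiewicz inequality with exponent $1/2$ at all critical points, including the rank-deficient ones (Lemma 3).
- c) We turn this inequality into the global rates $\log T/T$ for a constant step and $1/T$ for a cyclic step (Theorem 4), and show that both are sharp (Proposition 5).

Related work and all proofs are in the Appendix.

## 2. Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $x_+=\max\{x,0\}$.

**LoRA.** A frozen matrix $W_0\in\mathbb R^{d\times k}$ is replaced by $W_0+BA$, where $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times k}$ are trained.

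**ReFT.** Like [10], we consider the unconstrained variant DiReFT. It edits a hidden representation $h$ by
$$h+U_2^\top(U_1h+b)=\big([I,\ 0]+U_2^\top[U_1,\ b]\big)\begin{bmatrix}h\\1\end{bmatrix}.$$
This has the form $W_0+BA$, with the bias included.

**Problem formulation.** Let $f$ be the loss as a differentiable function of the weights. With $v=(B,A)$, we minimize
$$F(v)=f(W_0+BA),\qquad \nabla F(v)=(\nabla f\,A^\top,\ B^\top\nabla f).$$
Several adapted layers are covered by taking all matrices block diagonal, with one block per layer.

The *imbalance* of the factors is $M(v)=B^\top B-AA^\top$. A *tilt* of a loss $f_0$ is a loss $f_0(W)+\langle C,W\rangle$. "Almost every" refers to Lebesgue measure on $C$.

## 3. Convergence of Model Efficient Fine-tuning

We study the algorithm of [10]. If the initialization is random, we condition on it.

> **Algorithm 1: MeFT**
>
> **Input:** $v_1=(B_1,A_1)$, horizon $T$, step size $\alpha$.
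>
> For $t=1,\dots,T$, draw a stochastic gradient $g_t$ at $v_t$ and set $v_{t+1}=v_t-\alpha g_t$.

**Assumption 1** *There are $R>\|B_1A_1\|_2$ and $D,L>0$ such that, with $\sigma^2=R+\|M(v_1)\|_2$, the following hold on $\mathcal B=\{W:\|W-W_0\|_2\le4\sigma^2\}$:*

1. *$\nabla f$ is $L$-Lipschitz;*
2. *$f\ge f^*:=F(v_1)-D$;*
3. *$f(W)>F(v_1)+D$ whenever $\|W-W_0\|_2\ge R$.*

Every coercive loss with a locally Lipschitz gradient satisfies Assumption 1: take any positive $D\ge F(v_1)-\inf f$, and then take $R$ large. Coercivity and smoothness are both assumed in [10].

If $D>F(v_1)-\inf f$, parts 2 and 3 are strict inequalities on compact sets, so all sufficiently small tilts satisfy the assumption too. If the loss grows superlinearly, all its tilts are coercive.

Set $\hat L=32L\sigma^2$ and define
$$U(v)=\frac{F(v)-F(v_1)}D+\frac{2\|M(v)-M(v_1)\|^2}{\sigma^4},\qquad K=\{v:\|BA\|_2<R,\ U(v)<1\}.$$
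Then $v_1\in K$. Let $(\tilde F,\tilde U)$ equal $(F,U)$ on $K$ and $(f^*,1)$ off $K$. These truncations satisfy smoothness inequalities for steps of any length.

**Lemma 1** *Let Assumption 1 hold and let $v\in K$. Then*
$$\|A\|_2^2,\ \|B\|_2^2\le2\sigma^2,\qquad\|\nabla F(v)\|^2\le\hat LD,\qquad\langle\nabla U(v),\nabla F(v)\rangle=\frac{\|\nabla F(v)\|^2}D.$$
*For every $h$, with $s=\|h\|\sqrt{\hat L/D}$, we have $|\langle\nabla U(v),h\rangle|\le3s$ and*
$$\tilde F(v+h)\le F(v)+\langle\nabla F(v),h\rangle+\tfrac{\hat L}2\|h\|^2,\tag{1}$$
$$\tilde U(v+h)\le U(v)+\langle\nabla U(v),h\rangle+2s^2.\tag{2}$$

Let $\mathbb E_t$ denote expectation given the history before $g_t$ is drawn.

**Assumption 2** *Whenever $v_t\in K$, we have $\mathbb E_tg_t=\nabla F(v_t)$ and $\mathbb E_t\|g_t-\nabla F(v_t)\|^2\le\zeta^2$.*

Since $K$ is bounded, this holds automatically for uniform mini-batches from finitely many $C^1$ sample losses. If the stochastic gradient in the weights has variance at most $\zeta_W^2$, one can take $\zeta=2\sigma\zeta_W$.

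From now on,
$$\gamma_t=\|\nabla F(v_t)\|^2,\qquad m_T=\min_{t\le T}\gamma_t,\qquad\nu=\alpha\hat L\zeta^2,$$
and $\tau$ is the first $t$ with $v_t\notin K$.

**Theorem 2 (every loss)** *Let Assumptions 1 and 2 hold and let $\alpha\le1/(4\hat L)$. Then*
$$\mathbb E\,m_T\le\frac{2D}{\alpha T}+119\nu.\tag{3}$$
*In particular, $\alpha=\min\{1/(4\hat L),\sqrt{D/(60\hat L\zeta^2T)}\}$ gives*
$$\mathbb E\,m_T\le\frac{8\hat LD}T+31\sqrt{\frac{D\hat L\zeta^2}T}.$$
*Moreover, for every $\alpha\le 1/(4\hat L)$,*
$$\frac1T\sum_{t=1}^T\mathbb E[\gamma_t\mathbf 1_{t<\tau}]\le\frac43\Big(\frac D{\alpha T}+\nu\Big),\qquad\mathbb P(\tau\le T)\le\frac{57\alpha\nu T}D.\tag{4}$$

The theorem of [10] bounds $\min_t\mathbb E\gamma_t$, whereas (3) has the minimum inside the expectation. Some change is necessary once the factors are not assumed bounded, as Wang et al. [19] observed. For example, take $f(W)=W^2/2$, $W_0=0$ and $B_1=A_1=1$. Add noise to $f'$ at the first step only, with finite variance and infinite third moment. Then $\mathbb E\gamma_t=\infty$ for all $t\ge2$.

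The faster rates rest on the following geometric fact.

**Lemma 3** *Fix $W_0$ and a loss $f_0$ with a locally Lipschitz gradient. There is a Lebesgue-null set $\mathcal E$ such that the following holds for $f=f_0+\langle C,\cdot\rangle$ whenever $C\notin\mathcal E$. For every rank $r$ and every bounded set of factors, there are $\mu>0$ and distinct reals $c_1,\dots,c_N$ such that, on that set,*
$$\|\nabla F(v)\|^2\ge\mu\min_{i\le N}|F(v)-c_i|.\tag{5}$$

**Theorem 4 (almost every loss)** *Let $f=f_0+\langle C,\cdot\rangle$ with $C\notin\mathcal E$, and let Assumptions 1 and 2 hold for $f$. Take $N$ and $\mu$ from Lemma 3 for the set $K$, decreasing $\mu$ so that $\mu\le\hat L$.*

*(a) For every $T$ and every $\alpha\le1/(4\hat L)$, Algorithm 1 satisfies*
$$\mathbb E\,m_T\le320N\nu+3\hat LD\exp\Big(-\frac{\alpha\mu T}{60N}\Big).\tag{6}$$
*Hence $\alpha=60N\log T/(\mu T)$ gives $\mathbb E\,m_T=\mathcal O(\log T/T)$.*

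*(b) Let $J$ be uniform on $\{1,\dots,T\}$ and independent of the run. For every $\alpha\le1/(4\hat L)$ and $\varepsilon>0$,*
$$\mathbb P(\gamma_J>\varepsilon)\le\frac{17N\log(1+\mu D/\varepsilon)}{\alpha\mu T}+\frac{200N\nu}\varepsilon+\frac{57\alpha\nu T}D.$$

*(c) Let $\zeta>0$, $\delta\in(0,1)$ and $a=360N^2\mu^{-1}\log(60N/\delta)$. Replace the constant step by the schedule of Appendix A.6, which cycles $N$ times between $a\log T/T$ and $a/T$. For all sufficiently large $T$, with probability at least $1-\delta$,*
$$m_T\le\frac{200Na\hat L\zeta^2}T.$$

**Proposition 5 (sharpness)** *Let $d=k=4$, $r=1$, $W_0=0$ and $p\in\{1,3\}$. Let $S=\mathrm{diag}(1,S')$ with $0\preceq S'\preceq I/8$, and*
$$f(W)=\frac{(1-W_{11})^{p+1}}{p+1}+\frac12\sum_{(i,j)\ne(1,1)}(W_{ij}-S_{ij})^2.$$
*There are an initialization, an unbiased oracle with bounded noise, and an absolute constant $c>0$ such that, on every sample path and for all $T\ge2$:*

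1. *every constant step $\alpha\le1/64$ has $m_T\ge c\log T/T$;*
2. *every sequence of steps in $(0,1/64]$ has $m_T\ge c/T$;*
3. *if $p=3$, every constant step $\alpha\le1/64$ has $m_T\ge cT^{-3/4}$.*

Up to scaling, additive constants and orthogonal changes of basis, the case $p=1$ contains every tilt of $\frac12\|W\|^2$ whose top two singular values satisfy $\sigma_2(C)<\sigma_1(C)/8$. These tilts form an open set, so discarding a larger null set cannot improve either rate in Theorem 4. The case $p=3$ shows that "almost every" cannot be replaced by "every" in part (a).

**Convergence rate.** Bound (6) replaces the term $D/(\alpha T)$ of the classical analysis by an exponentially small one. The number of steps needed to reach gradient norm $\epsilon$ falls from $\mathcal O(\epsilon^{-4})$ to $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$, and to $\mathcal O(\epsilon^{-2})$ with the cyclic step. Three further consequences are immediate.

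- The step $\alpha=\log^2T/T$ gives $\mathbb E\,m_T=\mathcal O(\log^2T/T)$ without knowledge of any constant.
- With exact gradients, $m_T$ decays geometrically.
- The best iterate need not be identified. In (b), take $\alpha=a\log T/T$ and $\varepsilon=a^2\log T/T$ for a large constant $a$. A random iterate then has $\gamma_J\le\varepsilon$ with probability $1-\mathcal O(1/a)-o(1)$.

We give no uniform bound on $N$ or $1/\mu$. They depend on the instance and may grow quickly with the dimension and the rank. Theorem 4 is therefore consistent with the high-dimensional worst-case lower bound of [1]. Theorem 2 applies however large these constants are.

**Training vs. fine-tuning.** With the usual initialization $B_1=0$, the constants $D$ and $R$ can be chosen from $f$ and $W_0$ alone, and $\sigma^2=R+\|A_1\|_2^2$. At a fixed spectral scale of initialization, Theorem 2 is thus the same at every rank. The factor $r^{1/4}$ in [10] is not a cost of low-rank training.

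Theorem 4 shows that the factorization also typically attains the exponent familiar from strongly convex training. Slower behavior does occur, but only on a null set of tilts. For least squares with spanning inputs, changing the targets is a surjective linear change of $C$, so the theorem covers almost every choice of targets.

## Appendix A. Additional Analysis

### A.1. Methodology comparison

Table 1: Stochastic rates, on the scale of the squared gradient norm in the factors.

| Result | Method | Main condition besides smoothness | Guarantee | Rate |
|---|---|---|---|---|
| [10] | SGD | coercive; bounded factors and gradient | $\min_t\mathbb E\gamma_t$ | $r^{1/4}T^{-1/2}$ |
| [19] | normalized momentum | loss bounded below | $(\mathbb E\sqrt{\gamma_J})^2$ | $T^{-1/4}$ |
| [19] | variance reduction | also mean-square smoothness | $(\mathbb E\sqrt{\gamma_J})^2$ | $T^{-1/3}$ |
| [17] | SGD | smooth samples with bounded sublevel sets | average, in probability | $rT^{-1/2}$ |
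| Theorem 2 | SGD | coercive | $\mathbb E\,m_T$ | $T^{-1/2}$, free of $r$ |
| Theorem 4(a) | SGD | coercive, almost every small tilt | $\mathbb E\,m_T$ | $\log T/T$ |
| Theorem 4(c) | cyclic SGD | coercive, almost every small tilt | $m_T$, in probability | $1/T$ |

### A.2. Related Works

**Convergence of LoRA.** Mu and Klabjan [15] proved a rate of $1/\log T$ for gradient descent without bounded factors. Wang et al. [19] improved it to $T^{-1/2}$ and analyzed two modified stochastic methods. These results allow non-coercive losses, which we do not treat in general.

The closest result to Theorem 2 is [17, Theorem 3.8]. It also controls the factors through their product and their imbalance, whose conservation under gradient flow appears in [4]. The factor bound in Lemma 1 is a form of [17, Lemma 3.6]. Shou and Lei impose conditions on each sample loss and obtain logarithmic dependence on the failure probability. We impose conditions only on the mean loss and the variance, and obtain a bound in expectation without the factor $r$. Stopping a run when it leaves a region of smoothness is a standard device [13].

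**Fast rates for SGD.** A global Polyak–Łojasiewicz inequality gives the rate $1/T$ [6, 11], but excludes saddles. Local rates near nondegenerate minima or manifolds of minima appear in [7, 14]. Asymptotic rates under an assumed Łojasiewicz exponent appear in [16, 18]. Here the exponent is proved, and (6) holds at every horizon without a local initialization. Our potential follows Łojasiewicz and Kurdyka [12] in reparametrizing the loss value.

**Generic losses.** Removing degeneracy by a linear tilt is classical in Morse theory; see [3] for semi-algebraic optimization. The two nondegeneracy conditions in A.5 are modeled on stratified Morse theory [8]. The classical statement does not apply to $F$, because a tilt of the weights preserves the symmetry $(B,A)\mapsto(BQ,Q^{-1}A)$.

### A.3. Proof for Lemma 1

*Bounds on $f$.* A minimizer $W^*$ of $f$ on $\mathcal B$ satisfies $f(W^*)\le F(v_1)$. Hence $\|W^*-W_0\|_2<R$ and $\nabla f(W^*)=0$. Raising the top singular value of $W^*-W_0$ to $R$ moves $W^*$ by at most $R$. Parts 1 and 3 of Assumption 1 then give $D\le LR^2/2$, so
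$$\sqrt{D/\hat L}\le\sigma/8.\tag{7}$$

Let $v\in K$ and $W=W_0+BA$. Along the segment from $W$ to $W-\nabla f(W)/L$, the loss is at most $f(W)<F(v_1)+D$ for as long as the segment stays in $\mathcal B$. By part 3, it never leaves $\mathcal B$. Therefore
$$\|\nabla f(W)\|^2\le2L(f(W)-f^*)\le4LD\le2L^2\sigma^4.\tag{8}$$

*Bounds on the factors.* Put $E=(M(v)-M(v_1))/\sigma^2$. Since $-1+2\|E\|^2\le U(v)<1$, we have $\|E\|<1$. The identity $(BB^\top)^2=(BA)(BA)^\top+BM(v)B^\top$ gives
$$\|B\|_2^4\le R^2+\|M(v)\|_2\|B\|_2^2.$$
Hence $\|B\|_2^2\le R+\|M(v)\|_2\le2\sigma^2$, and likewise for $A$. With (8), this gives $\|\nabla F(v)\|^2\le16L\sigma^2D\le\hat LD$.

With $G=\nabla f(W)$, the derivative of $M$ in the direction $\nabla F(v)$ is
$$AG^\top B+B^\top GA^\top-B^\top GA^\top-AG^\top B=0.$$
This proves the formula for $\langle\nabla U,\nabla F\rangle$.

*Increments.* Write $(M(v+h)-M(v))/\sigma^2=E_1+E_2$, with $E_1$ linear and $E_2$ quadratic in $h=(h_B,h_A)$. By (7), $\|h\|\le s\sigma/8$, so
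$$\|E_1\|\le4\|h\|/\sigma\le s/2,\qquad\|E_2\|\le\|h\|^2/\sigma^2\le s^2/64.$$
Also $|\langle\nabla F,h\rangle|\le Ds$. Thus $|\langle\nabla U,h\rangle|\le s+4\|E_1\|\le3s$.

Suppose $s\le4$. Then $\|h\|\le\sigma/2$, and the new weights lie in $\mathcal B$ because $(\sqrt2+\frac12)^2<4$. By parts 2 and 3 of Assumption 1, $\tilde F\le F$ and $\tilde U\le U$ at $v+h$.

The weights change by $h_BA+Bh_A+h_Bh_A$, which has norm at most $\frac94\sigma\|h\|$. Since $\|h_Bh_A\|\le\|h\|^2/2$, smoothness and (8) give
$$F(v+h)-F(v)-\langle\nabla F,h\rangle\le\tfrac12\big(\sqrt2+\tfrac{81}{16}\big)L\sigma^2\|h\|^2\le\tfrac{\hat L}2\|h\|^2.$$
This is (1). The corresponding remainder for $U$ is at most
$$\tfrac12s^2+4\|E_2\|+2\|E_1+E_2\|^2\le\big(\tfrac12+\tfrac1{16}+2(\tfrac9{16})^2\big)s^2\le2s^2,$$
which is (2).

Suppose $s>4$. The right side of (1) is at least $f^*-Ds+Ds^2/2\ge f^*+4D$, while $\tilde F\le f^*+2D$ everywhere. The right side of (2) is at least $-1-3s+2s^2\ge1$, while $\tilde U\le1$ everywhere. ∎

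### A.4. Proof for Theorem 2

Put $x_t=\tilde F(v_t)\in[f^*,f^*+2D]$ and $\Psi_t=\tilde U(v_t)_+^2\in[0,1]$. Then $x_1=f^*+D$, $\Psi_1=0$, and $\Psi_t=1$ if $v_t\notin K$.

*One step.* Let $v_t\in K$ and $\xi=g_t-\nabla F(v_t)$. By (1), $\|g_t\|^2\le2\gamma_t+2\|\xi\|^2$ and $\alpha\hat L\le1/4$,
$$x_{t+1}\le x_t-\lambda_t+z_t+e_t,\tag{9}$$
where $\lambda_t=\frac34\alpha\gamma_t$, $z_t=-\alpha\langle\nabla F(v_t),\xi\rangle$ and $e_t=\hat L\alpha^2\|\xi\|^2$. These satisfy
$$\mathbb E_tz_t=0,\qquad\mathbb E_tz_t^2\le\tfrac43\alpha\zeta^2\lambda_t,\qquad\mathbb E_te_t\le\alpha\nu.\tag{10}$$

Next let $s=\alpha\|\xi\|\sqrt{\hat L/D}$ and $\ell=-\alpha\langle\nabla U(v_t),\xi\rangle$, so that $|\ell|\le3s$. By (2),
$$\tilde U(v_{t+1})\le U(v_t)-\frac{\alpha\gamma_t}D+\ell+\frac{4\hat L\alpha^2\gamma_t}D+4s^2\le U(v_t)+\ell+4s^2.$$
We claim that
$$\Psi_{t+1}\le\Psi_t+2U(v_t)_+\ell+57s^2.$$
For $s\le1$, use $(x+y)_+^2\le(x_++y)^2$ with $y=\ell+4s^2$ and $|y|\le7s$. For $s>1$, the right side is at least $57s^2-6s>1$. Taking expectations,
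$$\mathbb E_t\Psi_{t+1}\le\Psi_t+57\alpha\nu/D.\tag{11}$$
Summing (9) and (11) in expectation up to the exit time proves (4).

*The best iterate.* Let $H$ be the first $t$ with $v_t\notin K$ or $\gamma_t\le5\nu$. For $t<H$, (9) and (10) give $\mathbb E_tx_{t+1}\le x_t-\alpha\gamma_t/2$. Hence
$$\mathbb E\sum_{t<H}\gamma_t\le\frac{2D}\alpha,\qquad\text{and so}\qquad\mathbb E[m_T\mathbf 1_{H>T}]\le\frac{2D}{\alpha T}.$$

The exit probability need not be small, so we weight it by the best gradient seen so far. Since $m_{t+1}\le m_t\le\gamma_t$, (11) gives, for $t<H$,
$$\mathbb E_t[m_{t+1}\Psi_{t+1}]\le m_t\Psi_t+\frac{57\alpha\nu}D\gamma_t.$$
Therefore $\mathbb E[m_{H\wedge T}\Psi_{H\wedge T}]\le114\nu$. If $H\le T$, then $\gamma_H\le5\nu$ or $\Psi_H=1$, so $m_T\le5\nu+m_H\Psi_H$. Thus
$$\mathbb E[m_T\mathbf 1_{H\le T}]\le119\nu.\tag{12}$$
Adding the two bounds proves (3). The tuned bound follows from $2\sqrt{60}+119/\sqrt{60}<31$. ∎

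### A.5. Proof for Lemma 3

We use three facts about a locally Lipschitz map between smooth manifolds of equal dimension [5, Chapters 2–3]:

- it is differentiable almost everywhere (Rademacher's theorem);
- it maps null sets to null sets;
- the points where its derivative exists and is singular have a null image (the area formula).

First consider one layer. Translate so that $W_0=0$, and transpose if necessary so that $d\le k$.

*The exceptional set.* For $0\le j\le d$, let $\mathcal M_j$ be the manifold of matrices of rank $j$. Its normal bundle
$$\mathcal N_j=\{(X,G):X\in\mathcal M_j,\ X^\top G=0,\ GX^\top=0\}$$
has dimension $dk$. Define the locally Lipschitz map
$$\Gamma_j:\mathcal N_j\to\mathbb R^{d\times k},\qquad\Gamma_j(X,G)=G-\nabla f_0(X).$$
Call $(X,G)$ *regular* if $\Gamma_j$ has an invertible derivative there and $\operatorname{rank}G=d-j$.

Each fiber of $\mathcal N_j$ is a copy of $\mathbb R^{(d-j)\times(k-j)}$, so the rank condition fails only on a null set. By the three facts, the images of all non-regular points, over all $j$, form a null set $\mathcal E$.

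Fix $C\notin\mathcal E$. It suffices to show that every point $v^*$ has a neighborhood on which
$$|F(v)-F(v^*)|\lesssim\|\nabla F(v)\|^2,\tag{13}$$
where $\lesssim$ hides constants depending on $v^*$. A finite cover of the closure of the bounded set then gives (5).

If $\nabla F(v^*)\ne0$, then (13) follows from continuity. So let $v^*=(B^*,A^*)$ be critical, and put $X^*=B^*A^*$, $j=\operatorname{rank}X^*$ and $G^*=\nabla f(X^*)$. Criticality means $B^{*\top}G^*=0$ and $G^*A^{*\top}=0$. Thus $(X^*,G^*)\in\mathcal N_j$ and $\Gamma_j(X^*,G^*)=C$, so this point is regular.

*Directions that preserve the rank.* For $X\in\mathcal M_j$ near $X^*$, let $G(X)$ be the normal component of $\nabla f(X)$. It tends to $G^*$ as $X\to X^*$. The tangential component is
$$\nabla f(X)-G(X)=\Gamma_j(X^*,G^*)-\Gamma_j(X,G(X)).$$
Since the derivative of $\Gamma_j$ at $(X^*,G^*)$ is invertible, this component has norm $\gtrsim\|X-X^*\|$.

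Let $\varphi$ be the restriction of $f$ to $\mathcal M_j$, written in any smooth chart around $X^*$. Its gradient is locally Lipschitz and vanishes at $X^*$. Hence
$$|\varphi-f(X^*)|\lesssim\|X-X^*\|^2\lesssim\|\nabla\varphi\|^2.\tag{14}$$

*Directions that raise the rank.* Change the row basis orthogonally so that the column space of $X^*$ is spanned by the first $j$ coordinate vectors. The first $j$ rows of $G^*$ then vanish, and by regularity its last $d-j$ rows are independent. Since $B^{*\top}G^*=0$, the last $d-j$ rows of $B^*$ vanish. Its first $j$ rows are independent because $X^*$ has rank $j$.

For $v$ near $v^*$, append $r-j$ fixed rows to the first $j$ rows of $B$ to obtain an invertible matrix $Q(v)$. Replace $(B,A)$ by $(BQ^{-1},QA)$. This preserves $F$ and changes $\|\nabla F\|$ by a bounded factor. We may therefore assume
$$B=\begin{bmatrix}I_j&0\\V&Z\end{bmatrix},\qquad A=\begin{bmatrix}A'\\A''\end{bmatrix},$$
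with $V=0$ and $Z=0$ at $v^*$. Setting $Z=0$ gives the chart $(V,A')\mapsto\begin{bmatrix}I_j\\V\end{bmatrix}A'$ of $\mathcal M_j$, and there $F=\varphi(V,A')$.

Let $G_{\rm low}$ consist of the last $d-j$ rows of $\nabla f(BA)$. Then $\nabla_{A''}F=Z^\top G_{\rm low}$. These rows remain uniformly independent near $v^*$, so
$$\|Z\|\lesssim\|\nabla F(v)\|.\tag{15}$$
Since $\nabla F$ is locally Lipschitz, comparing $v$ with the point where $Z$ is set to zero gives
$$\|\nabla\varphi(V,A')\|\lesssim\|\nabla F(v)\|+\|Z\|,$$
$$|F(v)-\varphi(V,A')|\lesssim\|\nabla F(v)\|\,\|Z\|+\|Z\|^2.$$
Together with (14) and (15), these prove (13). Empty blocks are omitted when $j\in\{0,r,d\}$.

For several layers, use products of the manifolds $\mathcal M_j$ and require the rank condition in every block. The dimension count and (14) are unchanged. The normal form and (15) apply block by block, and the last comparison sets all blocks $Z$ to zero at once. ∎

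### A.6. Proof for Theorem 4

We construct an increasing function of the loss that contracts in expectation whenever the gradient is large, on either side of each $c_i$.

**Step 1: a potential for one level.** For $u>0$ define
$$q(x)=\exp\big(\tfrac12\operatorname{arsinh}(x/u)\big),\qquad\omega(x)=\sqrt{u^2+x^2}.$$
Then $(\log q)'=1/(2\omega)$ and $q''\le3q/(4\omega^2)$. The function $\omega$ is $1$-Lipschitz and at least $u$.

Over an interval of length $y$, the integral of $1/(2\omega)$ is largest when the interval is centered at zero. There it equals $\operatorname{arsinh}(y/2u)\le\log(1+y/u)$. Hence
$$q(x+y)\le q(x)(1+y_+/u).\tag{16}$$
Fix $x$ and write $\omega=\omega(x)$. For all $y$,
$$\frac{q(x+y)}{q(x)}\le1+\frac y{2\omega}+\min\Big\{\frac{3y^2}{u\omega},\frac{3|y|}{2u}\Big\}.$$
The bound with the second entry follows from (16), and that entry is the smaller one when $|y|\ge\omega/2$. When $|y|<\omega/2$, we have $q\le2q(x)$ and $\omega(\cdot)^2\ge u\omega/2$ between $x$ and $x+y$. Taylor's theorem then gives the bound with the first entry.

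Now take $y=z+e$ with $e\ge0$. Using the first entry if $|z|\ge e$ and the second otherwise,
$$\frac{q(x+z+e)}{q(x)}\le1+\frac z{2\omega}+\frac{12z^2}{u\omega}+\frac{4e}u.\tag{17}$$

Let $v_t\in K$, and let $\lambda,z,e$ be as in (9). We claim that, if $u\ge200\alpha\zeta^2$,
$$\mathbb E_t\frac{q(x-\lambda+z+e)}{q(x)}\le\exp\Big(\frac{4\alpha\nu}u-\min\Big\{\frac\lambda{6\omega},\frac1{12}\Big\}\Big).\tag{18}$$

If $\lambda\le\omega/2$, then $q(x-\lambda)\le q(x)\exp(-\lambda/(3\omega))$ and $\omega(x-\lambda)\ge\omega/2$. Apply (17) at $x-\lambda$. By (10), the expectation of its right side is at most
$$1+\frac{32\alpha\zeta^2\lambda}{u\omega}+\frac{4\alpha\nu}u\le1+\frac\lambda{6\omega}+\frac{4\alpha\nu}u.$$
This gives (18).

If $\lambda>\omega/2$, then $q(x-\lambda/2)\le q(x-\omega/4)\le q(x)\exp(-1/10)$. Apply (16) at $x-\lambda/2$, and use $(z-\lambda/2)_+\le z^2/(2\lambda)$. By (10), the extra factor has expectation at most $1+1/300+\alpha\nu/u$. Since $1/10-1/300>1/12$, this also gives (18).

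**Step 2: all levels together.** Fix $\varepsilon>0$ with $\varepsilon\ge200N\nu$, and take $u=\varepsilon/\mu$. Then $u\ge200\alpha\zeta^2$, because $\mu\le\hat L$. Define
$$\Theta(x)=\prod_{i=1}^Nq(x-c_i)^{1/N}.$$
Suppose $v_t\in K$ and $\gamma_t>\varepsilon$, and let $c_i$ be nearest to $x_t$. By (5), $\omega(x_t-c_i)\le u+\gamma_t/\mu\le2\gamma_t/\mu$. So for this $i$,
$$\min\Big\{\frac{\lambda_t}{6\,\omega(x_t-c_i)},\frac1{12}\Big\}\ge\frac{\alpha\mu}{16}.\tag{19}$$
For every index, and for any value of $\gamma_t$, the minimum is nonnegative.

The ratio $\Theta(x_{t+1})/\Theta(x_t)$ is a geometric mean of $N$ ratios, so it is at most their arithmetic mean. Use (9), the monotonicity of $q$, (18), (19) and $1-\exp(-\alpha\mu/16)\ge\alpha\mu/17$. For $v_t\in K$, we obtain
$$\mathbb E_t\Theta(x_{t+1})\le\Theta(x_t)\exp\Big(\frac{4\alpha\mu\nu}\varepsilon-\frac{\alpha\mu}{17N}\mathbf 1_{\gamma_t>\varepsilon}\Big).\tag{20}$$

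Put $\kappa=\mu/(30N)$. If $\gamma_t>\varepsilon$, the exponent is at most $-\kappa\alpha$, since $1/17-1/50>1/30$. By (16), $\Theta(x_1)/\Theta(f^*)\le1+\mu D/\varepsilon$. Iterating (20) and using $x_{T+1}\ge f^*$ gives
$$\mathbb P(v_t\in K\text{ and }\gamma_t>\varepsilon\text{ for all }t\le T)\le\Big(1+\frac{\mu D}\varepsilon\Big)\exp(-\kappa\alpha T).\tag{21}$$
The same bound holds for any later stretch of constant steps, with $2D$ in place of $D$.

**Step 3: parts (a) and (b).** Recall that $m_T\le\gamma_1\le\hat LD$. For $\varepsilon\le\hat LD$, the prefactor in (21) is at most $2\hat LD/\varepsilon$. A probability is at most its square root, so with $H$ as in A.4,
$$\begin{aligned}\mathbb E[m_T\mathbf 1_{H>T}]&\le200N\nu+\exp(-\kappa\alpha T/2)\int_0^{\hat LD}\sqrt{2\hat LD/\varepsilon}\,d\varepsilon\\&\le200N\nu+3\hat LD\exp(-\kappa\alpha T/2).\end{aligned}$$
Adding (12) proves (a).

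Part (b) is trivial if $\varepsilon<200N\nu$. Otherwise, apply Jensen's inequality to (20) and sum the increments of $\log\Theta(x_t)$ up to the exit time:
$$\frac{\alpha\mu}{17N}\sum_{t=1}^T\mathbb P(t<\tau,\ \gamma_t>\varepsilon)\le\log\Big(1+\frac{\mu D}\varepsilon\Big)+\frac{4\alpha\mu\nu T}\varepsilon.$$
Dividing by $\alpha\mu T/(17N)$ and adding the exit probability from (4) proves (b).

**Step 4: part (c).** Note that $a=(12N/\kappa)\log(60N/\delta)$. Let $n=\lfloor T/(4N+1)\rfloor$. The schedule consists of $4N+1$ segments of $n$ steps each, in the order
$$\text{high, ramp, low, ramp, high},\ \dots,\ \text{low, ramp, high}.$$
The step $\alpha_t$ is $a\log T/T$ on the $N+1$ high segments and $a/T$ on the $N$ low segments. On ramps, $1/\alpha_t$ interpolates linearly. Any remaining steps are high.

Take $T$ large enough that $n/T\ge1/(6N)$ and all $\alpha_t\le1/(4\hat L)$. Then $|1/\alpha_{t+1}-1/\alpha_t|\le6N/a\le\kappa/2$, so
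$$|\log(\alpha_{t+1}/\alpha_t)|\le\kappa\alpha_t.\tag{22}$$
All one-step estimates above hold with $\alpha=\alpha_t$.

Put $\varepsilon_t=200N\alpha_t\hat L\zeta^2$ and $u_t=\varepsilon_t/\mu$. Call $t$ *good* if $\gamma_t\le\varepsilon_t$. We must find a good time in a low segment.

Let $\Delta$ be the smallest gap between the $c_i$, with $\Delta=1$ if $N=1$. Since $\sum_t\alpha_t^2\to0$, the following hold together with probability $1-o(1)$.

1. The run stays in $K$, by (11).
2. $x_t-x_s\le\Delta/4$ for all $s<t\le T$. Indeed, by (9), any rise before exit is at most twice the largest absolute partial sum of the $z_t$, plus the sum of the $e_t$. Both tend to zero in probability, by (10) and the inequalities of Doob and Markov.
3. Every high segment contains a good time. By (21), the probability that one stays in $K$ without doing so is at most $\mathcal O(T)\exp(-\kappa a\log T/(6N))=o(1)$.

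Let $s_0,\dots,s_N$ be the first good times in the high segments. By (5), each $x_{s_j}$ is within $u_{s_j}$ of some $c_i$, and $u_{s_j}\le\Delta/8$ for large $T$. By property 2, these $N+1$ levels are nonincreasing. Hence two consecutive ones, at $s_{j-1}$ and $s_j$, equal the same level $c$. Property 2 also gives $|x_t-c|<\Delta/2$ throughout $[s_{j-1},s_j]$.

For each fixed $j$, we bound the probability that this happens while the low segment in between has no good time. Condition on the history at the stopping time $s_{j-1}$, which determines $c$. Let $\rho$ be the first later time at which $v_t\notin K$ or $|x_t-c|\ge\Delta/2$. Let $Q_t=q(x_t-c)$, computed with $u=u_t$.

For $s_{j-1}\le t<\rho$, the level $c$ is nearest to $x_t$. At good times in this range, (5) gives $|x_t-c|\le u_t$, so $Q_t\in[\frac12,2]$. Three terms bound $\log(\mathbb E_tQ_{t+1}/Q_t)$:

- The positive term in (18) equals $0.6\kappa\alpha_t$.
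- Changing $u_t$ to $u_{t+1}$ adds at most $0.5\kappa\alpha_t$, by (22) and $|\partial\log q/\partial\log u|\le\frac12$.
- If $t$ is not good, (19) subtracts at least $\alpha_t\mu/16\ge1.8\kappa\alpha_t$.

Since $\kappa\alpha_t\le1/120$, it follows that in this range
$$\mathbb E_tQ_{t+1}\le\exp(-\kappa\alpha_t/2)\,Q_t+4\kappa\alpha_t\mathbf 1_{t\text{ good}}.\tag{23}$$
As $1-\exp(-\kappa\alpha_t/2)\ge0.4\kappa\alpha_t$, induction gives $\mathbb E[Q_t\mathbf 1_{t<\rho}]\le10$ for $t\ge s_{j-1}$.

Let $t_0$ be the start of the low segment. On $\{t_0<\rho\}$, consider
$$Q_t\exp\Big(\frac\kappa2\sum_{t_0\le s<t}\alpha_s\Big),\qquad t\ge t_0,$$
stopped at the first good time from $t_0$ on, at $\rho$, or at $T$, whichever comes first. By (23), this is a nonnegative supermartingale with initial expectation at most $10$.

On the event in question, it stops at a good time after the low segment and before $\rho$. Its value is then at least $\frac12\exp(\kappa a/(12N))=30N/\delta$. The event therefore has probability at most $\delta/(3N)$.

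A union bound over $j$ shows that some low segment contains a good time with probability at least $1-\delta/3-o(1)$. At that time $\gamma_t\le200Na\hat L\zeta^2/T$. ∎

### A.7. Proof for Proposition 5

We use noise orthogonal to the current error, in the spirit of [2]. Start from $B=A^\top=(w,y)\in\mathbb R\times\mathbb R^3$ with $w^2=1/2$ and $\|y\|^2=1/8$. At each step, the oracle chooses a unit vector $n$ orthogonal to $y$ and $S'y$. It adds
$$\pm\begin{bmatrix}0&n^\top\\n&0\end{bmatrix}$$
to $\nabla f$, with a fair random sign, and applies the chain rule. The noisy weight gradient is symmetric, so $B=A^\top$ is preserved.

Put $\eta=1-w^2$, $Y=\|y\|^2$ and $P=(w^2+Y)I-S'$. Then $\nabla_BF=(-w(\eta^p-Y),\,Py)$. A step of size $\alpha$ gives, for either sign,
$$w_{\rm new}=w\big(1+\alpha(\eta^p-Y)\big),\qquad Y_{\rm new}=\|(I-\alpha P)y\|^2+\alpha^2w^2.$$

We show by induction that $1/4\le w^2<1$ and $Y\le1/8$. These bounds imply $I/8\preceq P\preceq2I$, so
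$$(1-4\alpha)Y+\alpha^2/4\le Y_{\rm new}\le(1-\alpha/8)Y+\alpha^2\le1/8.\tag{24}$$
Also $\eta_{\rm new}\ge\eta-3\alpha\eta^p>0$. If $w^2\le1/2$, then $\eta^p\ge Y$ and $w^2$ does not decrease. Otherwise $w_{\rm new}^2\ge(1-\alpha/8)^2/2\ge1/4$. This completes the induction.

Using $\eta^{2p}\le2(\eta^p-Y)^2+2Y$, we obtain
$$\gamma_t\ge\tfrac14(\eta_t^p-Y_t)^2+\tfrac1{64}Y_t\ge\tfrac1{128}\max\{\eta_t^{2p},Y_t\}.\tag{25}$$

*Part 1.* For a constant step, (24) gives $Y_t\ge\max\{\frac18(1-4\alpha)^{t-1},\alpha/16\}$. If $\alpha\ge\log T/(10T)$, use the second entry. Otherwise the first is at least $\frac18\exp(-5\alpha T)\ge\frac18T^{-1/2}$. In both cases (25) gives $m_T\ge c\log T/T$.

*Part 2.* The lower bound in (24) increases with $Y$, and it is at least $Y-16Y^2$ for every $\alpha$. Hence $Y_t\ge1/(32t)$ implies
$$Y_{t+1}\ge\frac1{32t}\Big(1-\frac1{2t}\Big)\ge\frac1{32(t+1)}.$$
Induction and (25) give $m_T\ge c/T$.

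*Part 3.* For $p=3$, the inequality $\eta_{\rm new}\ge\eta(1-3\alpha\eta^2)$ gives $\eta_{\rm new}^{-2}\le\eta^{-2}+12\alpha$. Therefore
$$m_T\ge\tfrac1{128}\max\{(4+12\alpha T)^{-3},\ \alpha/16\}\ge cT^{-3/4},$$
where the last step separates the cases $\alpha\le T^{-3/4}$ and $\alpha>T^{-3/4}$. ∎
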